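# A SHORT PROOF OF THE CONVERGENCE RATE OF THE BI-ALTERNATING DIRECTION METHOD OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhang, Heusdens and Kleijn proved that a primal-dual gap, evaluated at the average of the first $K$ iterates of the bi-alternating direction method of multipliers (BiADMM), is $\mathcal{O}(K^{-1})$. We give a short, self-contained proof under the same assumptions: the objective functions are closed, proper and convex, a saddle point exists, and the updates have solutions. The proof rests on one identity, which says that the gap at each iterate equals the decrease of a scaled squared distance. It halves the constant in the original bound, and a lasso problem attains the new bound for every $K$.

***Index Terms*—** Distributed optimization, bi-alternating direction method of multipliers, Peaceman–Rachford splitting, convergence rate

## 1. INTRODUCTION

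Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{\infty\}$ and $g:\mathbb{R}^m\to\mathbb{R}\cup\{\infty\}$ be closed, proper and convex. We study the problem

$$\min_{x,z} f(x)+g(z)\quad\text{subject to}\quad Ax+Bz=c, \tag{1}$$

with arbitrary $A\in\mathbb{R}^{q\times n}$, $B\in\mathbb{R}^{q\times m}$ and $c\in\mathbb{R}^q$. The best-known method that treats $f$ and $g$ separately is ADMM [1]. BiADMM, introduced in [2], also uses their conjugates.

Zhang, Heusdens and Kleijn [3, Theorem 2] established an $\mathcal{O}(K^{-1})$ rate for the saddle-point form of BiADMM. Their proof adds four variational inequalities (VIs), one for each variable, and regroups the cross terms into four squared norms. It relies on a saddle point theorem and on a further lemma for the lower bound. The analysis was later extended to graphs, under the name primal-dual method of multipliers (PDMM) [4].

A related line of work concerns Peaceman–Rachford splitting [5], which corresponds to ADMM with an intermediate multiplier update [6, 7]. Rates for its averaged iterates have been obtained from VIs [8], from inequalities for the dual problem that are converted into primal ones [9], and from a degenerate proximal point formulation [10]. Closest to our argument is that of Sherson, Heusdens and Kleijn [11, Section V-A]. They identify PDMM with Peaceman–Rachford splitting and use polarization to write the decrease of a squared distance as an inner product, which they apply under additional regularity assumptions. Such inner products are sums of two Bregman distances. Nilsson, Åkerman and Giselsson [12] use this fact, and prove primal-dual gap rates, for a family of Douglas–Rachford methods that excludes the Peaceman–Rachford case.

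Our contribution is to observe that, at the BiADMM iterates, the gap of [3] is *exactly* the sum of two such inner products. There is thus no need to estimate its primal and dual parts separately, or to combine VIs. The gap telescopes after one line of algebra, and no operator theory is required. A single lemma describes both updates and also replaces the saddle point theorem. The complete proof consists of Sections 2.2 and 3. Section 4 shows that its constant is optimal.

## 2. BI-ALTERNATING DIRECTION METHOD OF MULTIPLIERS

We first recall the function on which BiADMM operates, and then characterize its updates and fixed points.

### 2.1. The augmented primal-dual Lagrangian

As in [3], we assume the following.

**Assumption 1.** *The Lagrangian $L_p(x,z,\delta)=f(x)+g(z)+\delta^T(c-Ax-Bz)$ has a saddle point.*

With $f^*$ and $g^*$ the conjugates of $f$ and $g$, define the Fenchel residuals

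$$\begin{aligned}E_f(x,\lambda)&=f(x)+f^*(A^T\lambda)-\lambda^TAx,\\ E_g(z,\delta)&=g(z)+g^*(B^T\delta)-\delta^TBz.\end{aligned} \tag{2}$$

By the definition of the conjugate, $E_f(x,\lambda)\ge0$, with equality if and only if $A^T\lambda\in\partial f(x)$. The same holds for $E_g$.

For $w=(x,z,\delta,\lambda)$ and $\rho>0$, the augmented primal-dual Lagrangian of [3] is

$$\begin{aligned}\mathcal{L}_\rho(w)={}&f(x)+g(z)-f^*(A^T\lambda)-g^*(B^T\delta)+\delta^T(c-Ax)+\lambda^T(c-Bz)\\&+\frac{\rho}{2}\|c-Ax-Bz\|^2-\frac{1}{2\rho}\|\lambda-\delta\|^2.\end{aligned} \tag{3}$$

It is unchanged when $(f,A,x,\lambda)$ and $(g,B,z,\delta)$ are exchanged.

### 2.2. Alternating optimization

Starting from any $(\hat z_0,\hat\delta_0)$, BiADMM computes $\hat w_k=(\hat x_k,\hat z_k,\hat\delta_k,\hat\lambda_k)$ for $k\ge1$ by

$$(\hat x_k,\hat\lambda_k)\in\arg\min_x\max_\lambda\mathcal{L}_\rho(x,\hat z_{k-1},\hat\delta_{k-1},\lambda), \tag{4a}$$

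$$(\hat z_k,\hat\delta_k)\in\arg\min_z\max_\delta\mathcal{L}_\rho(\hat x_k,z,\delta,\hat\lambda_k). \tag{4b}$$

Terms that involve only the frozen variables are ignored. Each update then splits into a minimization and an independent maximization. As in [3], the iterates are taken to exist. They need not be unique.

**Lemma 1.** *With $(z,\delta)$ frozen, $(x,\lambda)$ solves the subproblem in (4a) if and only if*

$$E_f(x,\lambda)=0,\qquad \lambda=\delta+\rho(c-Ax-Bz). \tag{5a}$$

*With $(x,\lambda)$ frozen, $(z,\delta)$ solves the subproblem in (4b) if and only if*

$$E_g(z,\delta)=0,\qquad \delta=\lambda+\rho(c-Ax-Bz). \tag{5b}$$

*Proof.* Put $\mu=\delta+\rho(c-Ax-Bz)$. The objective for $x$ is $f$ plus a convex quadratic whose gradient at $x$ is $-A^T\mu$. So $x$ is optimal if and only if $A^T\mu\in\partial f(x)$, that is, $E_f(x,\mu)=0$. For such an $x$, the function to be minimized over $\lambda$ is

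$$f^*(A^T\lambda)-\lambda^T(c-Bz)+\frac{1}{2\rho}\|\lambda-\delta\|^2=E_f(x,\lambda)+\frac{1}{2\rho}\|\lambda-\mu\|^2+\text{const}.$$

The first two terms on the right are nonnegative and vanish at $\mu$, so $\lambda=\mu$ is the unique minimizer. This proves (5a), and (5b) follows by symmetry. □

Call $w^*=(x^*,z^*,\delta^*,\lambda^*)$ a *fixed point* if it solves both subproblems. By definition, every saddle point of $\mathcal{L}_\rho$ is a fixed point. Together, (5a) and (5b) give $\lambda^*-\delta^*=\rho(c-Ax^*-Bz^*)=\delta^*-\lambda^*$. The fixed points are therefore the solutions of

$$\lambda^*=\delta^*,\qquad Ax^*+Bz^*=c,\qquad E_f(x^*,\lambda^*)=E_g(z^*,\delta^*)=0. \tag{6}$$

These conditions say that $(x^*,z^*,\delta^*)$ is a saddle point of $L_p$ and $\lambda^*=\delta^*$. Hence a fixed point exists by Assumption 1.

### 2.3. Comparison to fast-ADMM

Lemma 1 is a form of Moreau's decomposition [13], and writing an objective as a nonnegative residual plus a square is a familiar device (see, e.g., [14]). The conjugates are eliminated from PDMM in a similar way in [4, 11].

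The lemma also shows that BiADMM minimizes $L_p+\frac{\rho}{2}\|c-Ax-Bz\|^2$ alternately over $x$ and $z$, adding $\rho(c-Ax-Bz)$ to the multiplier after each minimization. This is the symmetric method of [15], called fast-ADMM in [3], with $\hat\lambda_k$ as its intermediate multiplier. Given the same starting point and the same choice of minimizers, the two methods produce the same iterates. We use no convergence result for fast-ADMM below.

## 3. CONVERGENCE ANALYSIS

The quantity bounded in [3] is the gap

$$G(w)=p(w)+(w-w^*)^TF(w), \tag{7}$$

where

$$\begin{aligned}p(w)&=f(x)+g(z)+f^*(A^T\lambda)+g^*(B^T\delta)-\lambda^Tc,\\ F(w)&=(-A^T\delta,\ -B^T\lambda,\ Ax-c,\ Bz).\end{aligned}$$

**Theorem 1.** *Let $f$ and $g$ be closed, proper and convex, and let $\rho>0$. Let $w^*$ be any fixed point, in particular any saddle point of $\mathcal{L}_\rho$. For every sequence satisfying (4a)–(4b) and every $K\ge1$, the average $\bar w_K=\frac1K\sum_{k=1}^K\hat w_k$ satisfies*

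$$0\le G(\bar w_K)\le\frac{D^2}{4\rho K},\qquad D=\|\hat\delta_0-\delta^*-\rho B(\hat z_0-z^*)\|. \tag{8}$$

This contains Theorem 2 of [3], whose proof gives the upper bound $D^2/(2\rho K)$. We will use two expressions for the gap, one for each side of (8).

**Lemma 2.** *The function $G$ is convex, and for all $w$,*

$$G(w)=E_f(x,\lambda^*)+E_f(x^*,\lambda)+E_g(z,\delta^*)+E_g(z^*,\delta), \tag{9a}$$

$$G(w)=E_f(x,\lambda)+E_g(z,\delta)+(\lambda-\lambda^*)^TA(x-x^*)+(\delta-\delta^*)^TB(z-z^*). \tag{9b}$$

*Proof.* The terms $\delta^TAx$ and $\lambda^TBz$ cancel in $(w-w^*)^TF(w)$, leaving

$$(w-w^*)^TF(w)=\delta^T(Ax^*-c)+\lambda^TBz^*+{\delta^*}^T(c-Ax)-{\lambda^*}^TBz.$$

This is affine in $w$, so $G$ is convex. Substituting $c=Ax^*+Bz^*$ and $\lambda^*=\delta^*$ gives

$$\begin{aligned}G(w)={}&\big[f(x)+f^*(A^T\lambda)-\lambda^TAx^*-{\lambda^*}^TAx+{\lambda^*}^TAx^*\big]\\&+\big[g(z)+g^*(B^T\delta)-\delta^TBz^*-{\delta^*}^TBz+{\delta^*}^TBz^*\big],\end{aligned}$$

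which is (9b) multiplied out. By (6), the last terms of the two brackets equal $f(x^*)+f^*(A^T\lambda^*)$ and $g(z^*)+g^*(B^T\delta^*)$. Inserting these values gives (9a). □

The theorem now follows by polarization.

*Proof of Theorem 1.* The lower bound is immediate from (9a). For the upper bound, set

$$u_k^\pm=\hat\lambda_k-\lambda^*\pm\rho A(\hat x_k-x^*),\qquad v_k^\pm=\hat\delta_k-\delta^*\pm\rho B(\hat z_k-z^*).$$

In view of (6), the linear equations in (5a) and (5b) read

$$u_k^+=v_{k-1}^-,\qquad v_k^+=u_k^-. \tag{10}$$

By Lemma 1, both residuals in (9b) vanish at $\hat w_k$. Applying $4a^Tb=\|a+b\|^2-\|a-b\|^2$ to the two remaining terms yields

$$4\rho\,G(\hat w_k)=\|u_k^+\|^2-\|u_k^-\|^2+\|v_k^+\|^2-\|v_k^-\|^2=\|v_{k-1}^-\|^2-\|v_k^-\|^2. \tag{11}$$

Since $G$ is convex and $\|v_0^-\|=D$,

$$G(\bar w_K)\le\frac1K\sum_{k=1}^KG(\hat w_k)=\frac{D^2-\|v_K^-\|^2}{4\rho K}\le\frac{D^2}{4\rho K}.\qquad\square$$

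**Remark 1.** A small gap need not imply approximate feasibility, but the same equations supply it, as is known for Peaceman–Rachford splitting [9]. By (10), $v_k^--v_{k-1}^-=2(\hat\delta_k-\hat\lambda_k)$. By (11) and $G\ge0$, we have $\|v_K^-\|\le D$. Averaging over $k$ and using (5b) gives

$$\rho\|c-A\bar x_K-B\bar z_K\|=\|\bar\delta_K-\bar\lambda_K\|=\frac{\|v_K^--v_0^-\|}{2K}\le\frac{D}{K}.$$

## 4. APPLICATION TO LASSO PROBLEM

In this section, we show that one lasso problem attains the upper bound in (8) for all $\rho>0$ and $K\ge1$. Let $M=(1,\,-1)$ and $e=(1,\,1)^T$, so that $Me=0$. The lasso problem $\min_\lambda\frac12(M\lambda)^2+\|\lambda\|_1$ is dual to

$$\min_{x\in\mathbb{R},\,z\in\mathbb{R}^2}\ \tfrac12x^2+I_S(z)\quad\text{subject to}\quad M^Tx-z=0, \tag{12}$$

where $I_S$ is the indicator function of $S=[-1,1]^2$. This is (1) with $A=M^T$, $B=-I$ and $c=0$. The residuals are

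$$E_f(x,\lambda)=\tfrac12(x-M\lambda)^2,\qquad E_g(z,\delta)=I_S(z)+\|\delta\|_1+\delta^Tz.$$

Since $\mathcal{L}_\rho(0,0,\delta,\lambda)\le0\le\mathcal{L}_\rho(x,z,0,0)$, the point $w^*=0$ is a saddle point. Its gap is

$$G(w)=\tfrac12x^2+I_S(z)+\tfrac12(M\lambda)^2+\|\delta\|_1.$$

Start from $\hat z_0=0$ and $\hat\delta_0=2\rho e$, so that $D^2=8\rho^2$. Each minimization is strongly convex and each maximization is strongly concave, so the iterates are unique. Substitution into (5a) and (5b) shows that they are

$$\hat w_1=(0,\ -e,\ \rho e,\ 2\rho e),\qquad \hat w_k=0\quad(k\ge2).$$

Thus $\bar w_K=\hat w_1/K$, and

$$G(\bar w_K)=\frac{\|\rho e\|_1}{K}=\frac{2\rho}{K}=\frac{D^2}{4\rho K}.$$

Neither the order $K^{-1}$ nor the factor $1/4$ in (8) can therefore be improved.

## 5. CONCLUSION

Each BiADMM update satisfies Fenchel's inequality with equality. As a result, the gap at each iterate is a difference of consecutive squared norms, up to the factor $4\rho$. For closed, proper and convex problems that have a saddle point and solvable updates, this identity and convexity prove the $\mathcal{O}(K^{-1})$ rate of [3] for the averaged iterates, with the optimal constant.

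## 6. REFERENCES

[1] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed Optimization and Statistical Learning via the Alternating Direction Method of Multipliers," *Foundations and Trends in Machine Learning*, vol. 3, no. 1, pp. 1–122, 2011.

[2] G. Zhang and R. Heusdens, "Bi-Alternating Direction Method of Multipliers," in *Proc. ICASSP*, 2013, pp. 3317–3321.

[3] G. Zhang, R. Heusdens, and W. B. Kleijn, "On the Convergence Rate of the Bi-Alternating Direction Method of Multipliers," in *Proc. ICASSP*, 2014, pp. 3869–3873.

[4] G. Zhang and R. Heusdens, "Distributed Optimization Using the Primal-Dual Method of Multipliers," arXiv:1702.00841, 2017.

[5] P. L. Lions and B. Mercier, "Splitting Algorithms for the Sum of Two Nonlinear Operators," *SIAM J. Numer. Anal.*, vol. 16, no. 6, pp. 964–979, 1979.

[6] D. Gabay, "Applications of the Method of Multipliers to Variational Inequalities," in *Augmented Lagrangian Methods*, M. Fortin and R. Glowinski, Eds., North-Holland, 1983, pp. 299–331.

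[7] W. M. Moursi and Y. Zinchenko, "A Note on the Equivalence of Operator Splitting Methods," arXiv:1806.03353, 2018.

[8] B. He, H. Liu, Z. Wang, and X. Yuan, "A Strictly Contractive Peaceman–Rachford Splitting Method for Convex Programming," *SIAM J. Optim.*, vol. 24, no. 3, pp. 1011–1040, 2014.

[9] D. Davis and W. Yin, "Convergence Rate Analysis of Several Splitting Schemes," in *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016, pp. 115–163.

[10] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao, "Peaceman-Rachford Splitting Method Converges Ergodically for Solving Convex Optimization Problems," arXiv:2501.07807, 2025.

[11] T. Sherson, R. Heusdens, and W. B. Kleijn, "Derivation and Analysis of the Primal-Dual Method of Multipliers Based on Monotone Operator Theory," arXiv:1706.02654, 2017.

[12] M. Nilsson, A. Åkerman, and P. Giselsson, "Extending Douglas–Rachford Splitting for Convex Optimization," arXiv:2511.19637, 2025.

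[13] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, vol. 93, pp. 273–299, 1965.

[14] S. Simons and C. Zălinescu, "A New Proof for Rockafellar's Characterization of Maximal Monotone Operators," *Proc. Amer. Math. Soc.*, vol. 132, pp. 2969–2972, 2004.

[15] D. Goldfarb, S. Ma, and K. Scheinberg, "Fast Alternating Linearization Methods for Minimizing the Sum of Two Convex Functions," *Math. Program.*, vol. 141, pp. 349–382, 2013.
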